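# AN INVERSE-SQUARE LAW FOR REPEATED PREFERENCE LABELS IN POLICY OPTIMIZATION WITH A LIPSCHITZ INVERSE LINK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Policy optimization without a reward model recovers return differences by inverting a known preference link. The inversion is biased. A recent analysis controls the bias by collecting order $d/(\delta\epsilon)^2$ labels on every trajectory pair, where $d$ is the policy dimension and the target is $(\delta,\epsilon)$-Goldstein stationarity. We determine how much of this repetition an arbitrary adaptive learner needs. Our bounds are worst-case over bounded returns, Lipschitz objectives and links with a Lipschitz inverse. They allow continuous actions and hold for $d\ge200$, $\delta\le1$ and small $\epsilon$.

Let $\kappa=1/(\delta\epsilon)$, and suppose no trajectory may take part in more than $M$ labels. The problem is unsolvable for $M\le c\kappa$. For $M\ge C\kappa$, the optimal label count $n$ satisfies
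$$\log n=\Theta\big(\log(d\kappa)+\kappa^2/M+\kappa\sqrt{d/M}+\kappa^2d/M^2\big).$$
Now let some trajectories exceed the cap. For fixed $\delta,\epsilon$, a sufficiently large polynomial label budget, and $\log d\le M\le cd/\log^2d$, the optimal number of exceptions is $\Theta\big((d/(M\log d))^2\big)$. It is zero for $M\ge Cd/\log^2d$. The upper bound uses a random walk to a point where the smoothed bias has a small gradient. The lower bounds use specially constructed links and do not extend to the Bradley–Terry link.

## 1 INTRODUCTION

Zeroth-order learning from human feedback shows a pair of trajectories to a panel of $M$ raters and applies the inverse link to their vote frequency (Zhang & Ying, 2025). Anonymous (2027) extends this approach to nonsmooth objectives, assuming only that the inverse link is Lipschitz. At perturbation radius $\delta/2$, their gradient estimate has bias at most
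$$B=\Theta\Big(\frac{\sqrt d}{\delta\sqrt M}\Big).$$
They therefore take $M=\Theta(d/(\delta\epsilon)^2)$. At fixed accuracy, each of their $O(d^2)$ trajectories is rated $\Theta(d)$ times.

They also show that the bias bound is attained by their estimator. This does not constrain other learners, which could use a less biased statistic, compare one trajectory with many others, or reserve large panels for a few adaptively chosen trajectories. Finding many independent raters for one trajectory is a separate difficulty from collecting many labels in total. This leads to the question:

> **How many trajectories must be rated more than $M$ times, and what does it cost if none can be?**

### 1.1 Contributions

Our results hold under the assumptions of Section 4, in the worst case over problems and links.

- **The price of a hard cap.** We determine the logarithm of the label complexity up to a constant factor, jointly in $d,\delta,\epsilon$ and $M\ge C/(\delta\epsilon)$ (Corollary 8). Every learner that obeys the cap needs $\exp(\Omega(B/\epsilon))$ labels. With polynomially many labels and $d\ge\log(1/(\delta\epsilon))$, the panel size of Anonymous (2027) can be reduced by a squared logarithm and no more.
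- **An inverse-square law.** At fixed accuracy, with a large enough polynomial label budget and $\log d\le M\le cd/\log^2d$, the optimal number of trajectories rated more than $M$ times is $\Theta((d/(M\log d))^2)$ (Corollary 9). For example, a hard cap of $d/\log^4d$ forces superpolynomially many labels, while $O(\log^6d)$ exceptions restore a polynomial count.
- **A single hard link.** The link used in these lower bounds depends on the budgets. We also construct one fixed link for which the inverse-square law holds up to logarithmic factors at every $M=\lceil d^\alpha\rceil$, $0<\alpha<1$ (Theorem 10).

**Notation.** Norms are Euclidean, $Z$ is a standard Gaussian vector in $\mathbb R^d$, and $\kappa=1/(\delta\epsilon)$. Unless stated otherwise, $c,C$ and implicit constants depend only on the link constant $L$ and may change between occurrences.

## 2 PRELIMINARIES

**Preference feedback.** In an episodic MDP, a policy $\pi_x$ with $x\in\mathbb R^d$ generates a trajectory $\tau$ with latent return $r(\tau)$. The objective is $J(x)=\mathbb E\,r(\tau)$. A label on an ordered pair $(\tau,\tau')$ is an independent Bernoulli variable with mean $\sigma(r(\tau)-r(\tau'))$.

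**Learners.** A learner knows $\sigma$ and the policy family, but not the transitions or returns. At each step it either rolls out a policy and observes the trajectory, or requests one label on any two stored trajectories. It may be adaptive and randomized, and its number of steps has an arbitrary finite bound.

**Stationarity.** Let $\partial J$ be the Clarke subdifferential. Following Goldstein (1977), set
$$\partial_\delta J(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial J(y),\qquad D(x)=\operatorname{dist}(0,\partial_\delta J(x)).$$
A learner *succeeds* if its output satisfies $\mathbb ED(\hat x)\le\epsilon$ on every admissible problem. This is the guarantee in Theorem 5 of Anonymous (2027).

**Definition 1 (Panel budgets).** *An $(n,M,Q)$-learner requests at most $n$ labels on every run, and lets at most $Q$ trajectories take part in more than $M$ labels. We write $Q^*(n,M)$ for the least $Q$ for which such a learner succeeds, and $Q^*=\infty$ if there is none.*

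**Smoothing.** For bounded measurable $u$, let $u_s(x)=\mathbb Eu(x+sZ)$. Then
$$\nabla u_s(x)=s^{-1}\mathbb E[u(x+sZ)Z],\qquad\|\nabla u_s\|\le\|u\|_\infty/s.\tag{1}$$

## 3 ALGORITHM

Returns are normalized to $[0,1]$. Let $I_\sigma=[\sigma(-1),\sigma(1)]$ and $\varphi=\sigma^{-1}\circ\operatorname{clip}_{I_\sigma}$. Let $q$ be a polynomial with $|q-\varphi|\le\eta$ on $[0,1]$.

A query at $x$ rolls out $\pi_x$ and $\pi_0$ afresh. If $p$ is the preference probability of this pair, then $\mathbb E\varphi(p)=J(x)-J(0)$. We use two kinds of query.

- An **ordinary query** takes at most $M$ labels and returns an unbiased estimate $Y\in[-W,W]$ of $q(p)$, where $W\ge1$. Its mean is denoted $\tilde J(x)$.
- An **audit** takes $M'$ labels, with frequency $\hat p$, and returns $(\varphi-q)(\hat p)\in[-\eta,\eta]$. Its mean is denoted $e(x)$.

Thus $e$ approximates the correction that ordinary queries miss. Algorithm 1 does not estimate the $d$ coordinates of its gradient. It climbs $e$ by noisy steps, and shrinks the smoothing variance by exactly the variance of each step. Because $e$ has a small range, the walk spends most of its time where the smoothed gradient is small.

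**Algorithm 1** Audit walk

**Require:** Start $x$, radius $s$, length $N$, and a $[-\eta,\eta]$-valued oracle with mean $e$

1. Set $X_0=x$, $\rho=s/\sqrt N$, and $s_i^2=2s^2-i\rho^2$ for $0\le i\le N$.
2. For $i=0,\dots,N-1$:
   - Draw a standard Gaussian $Z_i$ and call the oracle at $X_i+s_iZ_i$.
   - Draw $b_i\in\{\pm1\}$ with mean equal to the answer divided by $\eta$.
   - Set $X_{i+1}=X_i+\rho b_iZ_i$.
3. Return $(X,t)=(X_I,s_I)$ with $I$ uniform on $\{0,\dots,N-1\}$.

At the returned point, ordinary queries give a nearly correct gradient. Algorithm 2 uses these gradients for online learning of the next step, following the idea of Cutkosky et al. (2023).

**Algorithm 2** Audited ascent

**Require:** $\beta=\epsilon/100$, $s=\beta\delta/\sqrt d$, $N=\lceil(\eta/(s\beta))^4\rceil$, $T=\lceil\beta^{-2}\rceil$

1. Set $x=0$. Repeat steps 2–3 for $\lceil4\kappa\rceil$ rounds.
2. Set $\Delta_1=0$. For $j=1,\dots,T$, shift every query below by $\lambda\Delta_j$, with a fresh uniform $\lambda\in[0,1]$ each time:
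   - Run Algorithm 1 from $x$ with audits, obtaining $(X,t)$.
   - Average $YZ/t$ over $\lceil dW^2/(s\beta)^2\rceil$ independent ordinary queries at points $X+tZ$. Project the average onto the unit ball to obtain $\hat g_j$.
   - Let $\Delta_{j+1}$ be the projection of $\Delta_j+\delta\hat g_j/(2\sqrt T)$ onto the ball of radius $\delta/2$.
3. Replace $x$ by $x+\Delta_j$ for a uniform $j\le T$.
4. Return the starting point of a uniformly chosen round.

Without audits, we take steps long enough for the gain to exceed the bias. Reweighting one Gaussian sample evaluates all such steps at once. This saves labels, although the computation is exponential in $d$.

**Algorithm 3** Reweighted search

**Require:** $s=\delta/(4\sqrt d)$, $t=32\eta/\epsilon$, and a minimum-size $\eta$-net $\mathcal N$ of the sphere of radius $t$

1. Set $x=0$. Repeat steps 2–3 for at most $2/\eta$ rounds, then return $x$.
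2. Make $\lceil CdW^2\eta^{-2}e^{t^2/s^2}\log(1/\eta)\rceil$ ordinary queries at independent points $x+sZ$. For each $u\in\mathcal N\cup\{0\}$, compute a median-of-means estimate from the values
$$Y\exp\Big(\frac{\langle Z,u\rangle}{s}-\frac{\|u\|^2}{2s^2}\Big)\mathbf 1\{\|Z-u/s\|\le2\sqrt d\}.\tag{2}$$
3. If the estimate at some $u$ exceeds the estimate at $0$ by at least $5\eta$, replace $x$ by $x+u$. Otherwise return $x$.

## 4 THEORETICAL FRAMEWORK AND COMPLEXITY

We use the three assumptions of Anonymous (2027), after rescaling returns and parameters.

**Assumption 1.** *$J$ is $1$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *All returns lie in $[0,1]$.*

**Assumption 3.** *The link maps $[-1,1]$ increasingly and bijectively onto $I_\sigma\subset(0,1)$, with an $L$-Lipschitz inverse.*

Throughout, $L\ge4$ is fixed, $d\ge200$, $0<\delta\le1$ and $0<\epsilon\le10^{-5}$. Numerical constants are not optimized.

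### 4.1 Preference-oracle accuracy

The first assertion below is essentially Proposition 4.2 of Vinayak et al. (2019). Appendix B includes a proof.

**Lemma 1.** *Let $1\le m\le M$ be integers and $\eta'>0$. Ordinary queries can be implemented with $\min\{M,m^2\}$ labels, $\eta=L/m$ and $W=12Lm^2e^{m^2/M}$. With $M'=\lceil(5Lm^2/\eta')^2\rceil$,*
$$|\tilde J-(J-J(0))|\le\eta,\qquad|\tilde J+e-(J-J(0))|\le\eta'.\tag{3}$$

### 4.2 Upper bounds

The gradient bound in the next lemma involves neither the dimension nor any smoothness of $e$.

**Lemma 2.** *For any measurable $e:\mathbb R^d\to[-\eta,\eta]$, Algorithm 1 satisfies*
$$\mathbb E\|\nabla e_t(X)\|\le\frac{2\eta}{sN^{1/4}},\qquad\mathbb E\|X-x\|\le s\sqrt d+2sN^{1/4}.$$

**Proposition 3.** *If (3) holds with $\eta\le\beta^2\delta$ and $\eta'=s\beta$, Algorithm 2 succeeds. It makes $O\big(\kappa\epsilon^{-2}[1+\epsilon^{-4}(d\kappa^2\eta^2)^2]\big)$ audits and at most $\kappa^Cd^2W^2$ queries in all.*

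**Proposition 4.** *If the first bound in (3) holds with $\eta\le\delta\epsilon/64$, Algorithm 3 succeeds. It makes no audits and $O\big(dW^2\eta^{-3}\log(1/\eta)\exp(2^{14}d\kappa^2\eta^2)\big)$ ordinary queries.*

Appendix C proves these three statements.

### 4.3 Lower bounds

We construct a link under which each trajectory behaves like a coin whose bias differs slightly from its return. This description holds for every opponent, so it covers arbitrary comparison designs.

**Definition 2.** *A link hides a gap $\eta\le1/4$ from $M$ labels with error $\zeta$ if there are distributions $\mu_\pm$ with mean $1/2$ and disjoint finite supports in $[1/4,3/4]$ such that:*

*(i) With $R(y)=y\pm\eta$ on the support of $\mu_\pm$, all $y,y'$ in the union of the supports satisfy*
$$\sigma(R(y)-R(y'))=\tfrac12+\tfrac13(y-y').$$

*(ii) The laws of $M$ tosses of a coin with bias drawn from $\mu_+$, and from $\mu_-$, are within $\zeta$ in total variation.*

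For an integer $i$, let $\varsigma_i\in\{-1,0,1\}$ be congruent to $i$ modulo $3$.

**Lemma 5.** *Let $m\ge2$ be an integer and $0<w=mh\le1/8$. Suppose $\chi(u)-u$ is $\frac13$-Lipschitz and bounded in absolute value by $\frac14$, and that*
$$\chi(ih)=ih+\varsigma_ih/8\quad\text{for all integers }|i|\le2m.\tag{4}$$
*Then $\sigma=\frac12+\frac13\chi^{-1}$ on $[-1,1]$ satisfies Assumption 3 with $L=4$. It hides the gap $h/16$ from $M$ labels with error $0$ if $m>M$. For every $M$ and $0<a\le1$, the error is at most $(8/a)\exp(4Mw^2a^2-ma)$.*

Such a $\chi$ exists: interpolate $\chi(u)-u$ linearly between the points in (4), and keep it constant beyond them.

**Proposition 6.** *Suppose $\sigma$ hides $\eta$ from $M$ labels with error at most $1/(20n)$. Let $k=d(\kappa\eta/160)^2$, and assume $k\ge200$ and $k\ge4\min\{d,\log(4n)\}$. Every $(n,M,Q)$-learner that succeeds on all problems with this link has*
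$$Q>k\min\{k,d\}/100.$$
*The hard problems have horizon one, the known deterministic policy that plays action $x\in\mathbb R^d$, and continuously differentiable objectives.*

Appendix D proves both statements.

### 4.4 Total complexity

The tradeoff is governed by one quantity:
$$K=\frac{d\kappa^2}{M_n},\qquad M_n=M\min\{M,\log n\}.$$

**Theorem 7.** *Under Assumptions 1–3, there are constants $c,C>0$ such that the following hold for all $M\ge1$ and $n\ge3$.*

*(a) If $K\le c\min\{d,\log n\}$ and $n\ge(d\kappa)^C$, then $Q^*(n,M)=0$.*

*(b) If $K\ge C\min\{d,\log n\}$, then $Q^*(n,M)\ge cK\min\{K,d\}$.*

*(c) If $n\ge(d\kappa)^C$, then $Q^*(n,M)\le\kappa^CK^2$.*

Since $K\le d\kappa^2$, parts (b) and (c) match up to constants when $\delta$ and $\epsilon$ are fixed.

**Corollary 8 (Hard cap).** *If $M\le c\kappa$, no $(n,M,0)$-learner succeeds for any $n$. If $M\ge C\kappa$, the least $n$ for which one succeeds satisfies*
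$$\log n=\Theta\Big(\log(d\kappa)+\frac{\kappa^2}{M}+\kappa\sqrt{\frac dM}+\frac{\kappa^2d}{M^2}\Big).\tag{5}$$

The term $\kappa\sqrt{d/M}$ has the order of $B/\epsilon$. When $d\ge\log\kappa$, the label count is polynomial in $d\kappa$ exactly when $M=\Omega(d\kappa^2/\log^2(d\kappa))$.

**Corollary 9 (Inverse-square law).** *Fix $\delta,\epsilon$ and a sufficiently large integer $\gamma$. For large $d$, with constants depending on $L,\delta,\epsilon,\gamma$,*
$$Q^*(d^\gamma,M)=\begin{cases}\Theta\big((d/(M\log d))^2\big),&\log d\le M\le cd/\log^2d,\\0,&M\ge Cd/\log^2d.\end{cases}$$

**Theorem 10 (One fixed link).** *There is a link with $L=4$ that has the following property. Fix $\delta,\epsilon$, an integer $\gamma\ge1$ and $0<\alpha<1$, and let $M=\lceil d^\alpha\rceil$. As $d\to\infty$, every $(d^\gamma,M,Q)$-learner that succeeds on all problems with this link has $Q=\Omega((d/M)^2/\log^{16}d)$, with a constant depending on the fixed parameters.*

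Appendix E proves the results of this subsection.

**Remark 1.** The plug-in estimate $\varphi(\hat p)$ of Anonymous (2027) can itself serve as the ordinary query. Then $q$ is the Bernstein polynomial of $\varphi$, which is $L$-Lipschitz, and we may take $\eta=L/(2\sqrt M)$ and $W=1$. At fixed accuracy and for $M$ above a constant, Algorithm 2 then runs in polynomial time with $O(1+(d/M)^2)$ audits of $O(d)$ labels each.

**Remark 2.** Some links are much easier. For Bradley–Terry feedback, $\sigma^{-1}(p)=\sum_{j\ge1}(p^j-(1-p)^j)/j$, the series used by Chayti et al. (2026). Its first $M$ terms have an unbiased estimate with $W\le1+\log M$, and the remainder on $I_\sigma$ is $O(\sigma(1)^M)$. Proposition 4 therefore gives a polynomial label count with $M=O(\log(d\kappa))$.

## 5 COMPARISONS

Table 1 compares panel requirements at fixed accuracy, with a large polynomial label budget and $M$ in the first range of Corollary 9.

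**Table 1:** Number of trajectories rated more than $M$ times.

| Result | Applies to | Count |
|---|---|---|
| Anonymous (2027) | ZOPGM and ZOPGAM | $O(d^2)$ |
| Remark 1 | Algorithm 2 with plug-in queries | $O(d^2/M^2)$ |
| Theorem 7(c) | Algorithm 2 with Lemma 1 | $O(d^2/(M\log d)^2)$ |
| Theorem 7(b) | Every learner | $\Omega(d^2/(M\log d)^2)$ |

A standard multilevel correction would apply a two-point gradient estimator to audits. Its second-moment bound is of order $d^2/M$, which leads to that many audits. The walk saves a further factor of $M$.

Chayti et al. (2026) prove a lower bound of order $d^2\kappa^2$ on the total number of noisy comparisons of objective values. Their oracle has no random trajectory returns, so repeating a query reproduces the same preference probability and the panel constraint does not arise. Appendix E recovers a total-label bound of that order in our model as a preliminary step.

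## 6 CONCLUSION

Under a Lipschitz assumption on the inverse link, the finite-panel bias limits every learner. It can be overcome with exponentially many labels in $B/\epsilon$, provided the other terms of (5) are also paid, or with an inverse-square number of large panels. Two questions remain open. Our bounds on $Q^*$ differ by a polynomial factor in $1/(\delta\epsilon)$. We also do not know whether one learner can attain the inverse-square law for all $M$ at once.

## A RELATED WORK

**Populations of coins.** Tian et al. (2017) and Vinayak et al. (2019) estimate a distribution of coin biases from $M$ tosses of each of $n$ coins. Their rates $1/M$ and $1/\sqrt{M\log n}$ are the origin of our quantity $M_n$. We use their methods of polynomial approximation and moment matching. Comparisons reveal differences between adaptively chosen returns, and Lemma 5 supplies the link that reduces them to separate coins. Giles & Haji-Ali (2018) and Nguyen (2027) study adaptive repetition for estimating scalar nested expectations.

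**Optimization with biased values.** Risteski & Li (2016) find the tolerable error in function values for convex problems. Jin et al. (2018) do so for second-order stationary points of smooth functions, with either polynomially many or unlimited queries. Hiding an objective at typical query points by concentration comes from this literature. In our setting the error must arise from a valid preference model, and the learner can pay to remove it on selected trajectories. We control those selections by an information argument in the style of Russo & Zou (2016).

**Algorithmic ingredients.** Kornowski & Shamir (2024) combine smoothing with the online conversion of Cutkosky et al. (2023). Carmon et al. (2023) reweight Gaussian samples to cover nearby points. The bounded-potential argument in Lemma 2 is in the spirit of stochastic localization (Eldan, 2020).

## B PROOF OF LEMMA 1

*Proof.* We use three classical facts on $[0,1]$ (DeVore & Lorentz, 1993).

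- Jackson's theorem gives $q$ of degree at most $m$ with $\|q-\varphi\|_\infty\le L/m$. In particular, $\|q\|_\infty\le2L$.
- Markov's inequality gives $\|q'\|_\infty\le2m^2\|q\|_\infty$.
- Bernstein's growth inequality gives $|q(z)|\le e^{ma}\|q\|_\infty$ for complex $z$ with $|z|+|1-z|=\cosh a$, $a\ge0$.

Let $\ell=\min\{M,m^2\}\ge m$, and write $q(p)=\sum_jq_j\binom\ell jp^j(1-p)^{\ell-j}$. Returning $q_j$ when $j$ of $\ell$ labels equal one is unbiased. For $A=1-p+pe^{it}$,
$$\sum_jq_j\binom\ell jp^j(1-p)^{\ell-j}e^{ijt}=A^\ell q(pe^{it}/A).$$
The point $z=pe^{it}/A$ satisfies $|z|+|1-z|=1/|A|$. The right side therefore has modulus at most $2L\sup_ae^{ma}/\cosh^\ell a$, and this extends to $A=0$ by continuity. For $u=m/\ell\le1$,
$$\sup_a(ua-\log\cosh a)=\tfrac{1+u}2\log(1+u)+\tfrac{1-u}2\log(1-u)\le u^2.$$
Take the $j$th Fourier coefficient at $p=j/\ell$. The binomial weight there is at least $1/(\ell+1)$, so $|q_j|\le2L(\ell+1)e^{m^2/\ell}\le W$.

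The first bound in (3) follows from $\mathbb E\varphi(p)=J(x)-J(0)$. The second holds because $\varphi-q$ is $5Lm^2$-Lipschitz and $\mathbb E|\hat p-p|\le1/\sqrt{M'}$. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Proof of Lemma 2

*Proof.* Let $U_i=e_{s_i}(X_i)/\eta\in[-1,1]$. Condition on the history before step $i$, and set
$$h(z)=e(X_i+s_iz)/\eta,\qquad r=\rho/s_i\ge(2N)^{-1/2},\qquad v_i=\mathbb E[h(Z)Z].$$
By (1), $v_i=s_i\nabla e_{s_i}(X_i)/\eta$.

Define $T_rh(z)=\mathbb Eh(rz+\sqrt{1-r^2}Z)$. Since $s_{i+1}=s_i\sqrt{1-r^2}$, we have $U_{i+1}=T_rh(b_iZ_i)$. Also $\mathbb ET_rh(Z)=\mathbb Eh(Z)=U_i$.

Given $Z_i$, the sign $b_i$ has mean $h(Z_i)$. Hence every bounded $u$ satisfies
$$\mathbb Eu(b_iZ_i)=\mathbb Eu(Z)+\mathbb E\Big[h(Z)\,\frac{u(Z)-u(-Z)}2\Big].$$
Expand $h=\sum_jh^{(j)}$ into its orthogonal Hermite components. The operator $T_r$ multiplies $h^{(j)}$ by $r^j$, and $h^{(j)}$ has the parity of $j$. Taking $u=T_rh$ gives
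$$\mathbb E[U_{i+1}\mid\text{history}]-U_i=\sum_{j\text{ odd}}r^j\,\mathbb Eh^{(j)}(Z)^2\ge r\|v_i\|^2.$$
The inequality keeps only the term $h^{(1)}(z)=\langle v_i,z\rangle$.

Summing over $i$ yields $\sum_i\mathbb E\|v_i\|^2\le2\sqrt{2N}$. By Cauchy–Schwarz,
$$\frac1N\sum_i\mathbb E\|v_i\|\le2N^{-1/4}.$$
Together with $s_i\ge s$, this proves the gradient bound.

The conditional mean of $b_iZ_i$ is $v_i$, and its second moment is $d$. Splitting $X_j-x$ into a martingale and its drift gives, for every $j\le N$,
$$\mathbb E\|X_j-x\|\le\rho\sqrt{Nd}+\rho\sum_i\mathbb E\|v_i\|\le s\sqrt d+2sN^{1/4}.\qquad\square$$

### C.2 Proof of Proposition 3

*Proof.* Condition on $x$ and $\Delta=\Delta_j$, and write $\bar u(y)=\int_0^1u(y+\lambda\Delta)\,d\lambda$. Shifted audits have mean $\bar e$. The assumption $\eta\le\beta^2\delta$ implies $N\le d^2$, so Lemma 2 gives
$$\mathbb E\|\nabla\bar e_t(X)\|\le2\beta,\qquad\mathbb E\|X-x\|\le3\beta\delta.$$

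Let $g=\nabla\bar J_t(X)$, which lies in the unit ball. The averaged estimate differs from $g$ through three terms: the sampling error, $\nabla\bar e_t(X)$, and the smoothed gradient of the residual in (3). Their expected norms are at most $\beta$, $2\beta$ and $\eta'/s=\beta$, the last by (1). Projection does not increase the error, so $\mathbb E\|\hat g_j-g\|\le4\beta$.

Put $V=X+tZ$. Then $\mathbb E\|V-x\|\le5\beta\delta$, and
$$g=\mathbb E[\nabla J(V+\lambda\Delta)\mid X,t],\qquad\langle g,\Delta\rangle=\mathbb E[J(V+\Delta)-J(V)\mid X,t].$$
If $\|V-x\|\le\delta/2$, the gradient in the first identity belongs to the compact convex set $\partial_\delta J(x)$. This condition fails with probability at most $10\beta$, and then the distance to the set is at most $2$. In the second identity we use Assumption 1. We obtain
$$\mathbb E\operatorname{dist}(\hat g_j,\partial_\delta J(x))\le24\beta,\qquad\mathbb E\langle\hat g_j,\Delta\rangle\le J(x+\Delta)-J(x)+12\beta\delta.\tag{6}$$

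Projected online gradient ascent on the ball of radius $\delta/2$, with gradients in the unit ball and the stated stepsize, has regret at most $\delta\sqrt T/2$ (Zinkevich, 2003). Thus
$$\frac1T\sum_j\langle\hat g_j,\Delta_j\rangle\ge\frac\delta2\Big(\Big\|\frac1T\sum_j\hat g_j\Big\|-\beta\Big).$$
By convexity and the first bound in (6), the norm has expectation at least $D(x)-24\beta$. The second bound then shows that the next round's starting point $x^+$ satisfies
$$\mathbb E[J(x^+)-J(x)\mid x]\ge\tfrac\delta2\big(D(x)-49\beta\big).$$
Summing over $\lceil4\kappa\rceil$ rounds and using $0\le J\le1$ gives $\mathbb ED(\hat x)\le49\beta+\epsilon/2\le\epsilon$.

There are $\lceil4\kappa\rceil TN$ audits. Both stated counts follow by substitution, using $N\le d^2$ and $1/\epsilon\le\kappa$. □

### C.3 Proof of Proposition 4

*Proof.* Define
$$\Psi(x)=\mathbb E\big[(J(x+sZ)-J(0))\mathbf 1\{\|Z\|\le2\sqrt d\}\big].$$
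This function is $1$-Lipschitz, and its range has length at most one.

Suppose $D(x)>\epsilon/2$. Let $v$ be the unit vector along the shortest element of $\partial_\delta J(x)$. Every element of that set has inner product at least $\epsilon/2$ with $v$. Since $t\le\delta/2$, the mean value theorem for Lipschitz functions gives $J(y+tv)-J(y)\ge16\eta$ whenever $\|y-x\|\le\delta/2$. Also $\mathbb P(\|Z\|\le2\sqrt d)\ge3/4$. Therefore $\Psi(x+tv)\ge\Psi(x)+12\eta$, and some $u\in\mathcal N$ gains at least $11\eta$.

By a Gaussian change of measure and (3), the mean of (2) is within $\eta$ of $\Psi(x+u)$. Its second moment is at most $W^2e^{t^2/s^2}$. The net has at most $(1+64/\epsilon)^d$ points, and $\eta\le\epsilon$. Median of means with order $d\log(1/\eta)$ groups therefore estimates every $\Psi(x+u)$ within $2\eta$, except with probability $\epsilon\eta/4$.

With probability at least $1-\epsilon/2$, this holds in every round. Each move then raises $\Psi$ by at least $\eta$, so the algorithm stops in step 3 within $1+1/\eta$ rounds. It cannot stop while $D(x)>\epsilon/2$, because some estimated gain is at least $7\eta$. Since $D\le1$ everywhere, $\mathbb ED(\hat x)\le\epsilon$. The query count follows from $t^2/s^2=2^{14}d\kappa^2\eta^2$. □

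## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Lemma 5

*Proof.* The function $\chi$ is an increasing bijection with Lipschitz constant at most $4/3$, and $|\chi^{-1}|\le5/4$ on $[-1,1]$. Thus $\sigma$ takes values in $(0,1)$, and $\sigma^{-1}(p)=\chi(3p-3/2)$ is $4$-Lipschitz.

Let $X$ be the sum of $m$ independent uniform variables on $\{-1,0,1\}$. Let $\mu_-$ and $\mu_+$ be the laws of $1/2+hX$ given $X\equiv0$ and $X\equiv1\pmod3$, respectively.

The function $\mathbb Ez^X=((z^{-1}+1+z)/3)^m$ vanishes to order $m$ at $z=e^{\pm2\pi i/3}$. Applying $(z\,d/dz)^j$ gives $\mathbb E[X^je^{\pm2\pi iX/3}]=0$ for $j<m$. Conditioning on a residue therefore preserves all moments of order below $m$. In particular, both means are $1/2$.

If two support points satisfy $y-y'=ih$, then
$$R(y)-R(y')=ih+2\eta\varsigma_i=\chi(y-y').$$
This proves (i).

For (ii), fix $E\subseteq\{0,1\}^M$, and let $u(y)$ be its probability under a coin of bias $y$. This is a polynomial of degree at most $M$, so its two averages agree when $m>M$.

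In general, $|u(z)|\le(|z|+|1-z|)^M$ for complex $z$. At $z=1/2+w\cos(t\pm ia)$ we have $\operatorname{Re}z\in[1/4,3/4]$ and $|\operatorname{Im}z|\le1.18wa$. Hence
$$|z|+|1-z|\le1+\frac{(\operatorname{Im}z)^2}{2\operatorname{Re}z\,(1-\operatorname{Re}z)}\le1+4w^2a^2.$$
Write $u(1/2+w\cos t)=\sum_jc_j\cos jt$. Shifting the contour gives $|c_j|\le2\exp(4Mw^2a^2-ja)$. The terms with $j<m$ are polynomials in $y$ of degree below $m$, so they cancel between the two averages. Therefore
$$\Big|\int u\,d(\mu_+-\mu_-)\Big|\le2\sum_{j\ge m}|c_j|\le\frac8a\exp(4Mw^2a^2-ma).\qquad\square$$

### D.2 Proof of Proposition 6

*Proof.* Put $\ell=\min\{k,d\}\ge200$, and suppose $Q\le k\ell/100$.

**The objectives.** Draw $\theta\sim N(0,I_{2d})$. Let $\omega=\sqrt d/(8\delta)$ and
$$f_\theta(x)=\frac{160}{\kappa d}\sum_{i=1}^d(\theta_{i1}\cos\omega x_i+\theta_{i2}\sin\omega x_i).$$
For fixed $x$, we have $f_\theta(x)\sim N(0,\eta^2/k)$. Moreover $\partial_if_\theta(x)=20\epsilon\,\xi_i(x)/\sqrt d$, where the variables
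$$\xi_i(x)=-\theta_{i1}\sin\omega x_i+\theta_{i2}\cos\omega x_i$$
are independent standard Gaussians.

The event $\mathcal G=\{\|\theta\|\le2\sqrt d\}$ has probability at least $1-1/d$, by Chebyshev's inequality. On $\mathcal G$, we have $|f_\theta|\le320/\kappa$ and $\|\nabla f_\theta\|\le40\epsilon$.

Let $\Phi$ be the standard normal distribution function. Set $\psi(u)=\eta(2\Phi(u/\eta)-1)$ for $|u|\le\eta$, and extend $\psi$ by its tangent lines. Then $0.48\le\psi'\le0.8$. On $\mathcal G$, the objective
$$J_\theta=\tfrac12+\psi\circ f_\theta$$
is continuously differentiable, $1$-Lipschitz and $[0,1]$-valued.

Let $S_\theta(x)=d^{-1}\sum_i|\xi_i(x)|$ and $v=\operatorname{sign}(\xi(x))/\sqrt d$. On $\mathcal G$, for $\|y-x\|\le\delta$, Cauchy–Schwarz gives
$$\langle\nabla f_\theta(y),v\rangle\ge20\epsilon\big(S_\theta(x)-\omega\|\theta\|\delta/d\big)\ge20\epsilon\big(S_\theta(x)-\tfrac14\big).$$
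Consequently, on $\mathcal G$,
$$S_\theta(x)\ge\tfrac12\quad\Longrightarrow\quad D(x)\ge2.4\epsilon.\tag{7}$$

**The environments.** Let $\nu_\pm$ be the law of $R(y)$ for $y\sim\mu_\pm$. Define laws $P_u$, $0\le u\le1$, by piecewise affine interpolation through the point mass at $0$, $\nu_-$, $\nu_+$ and the point mass at $1$, each placed at its mean. Then $P_u$ has mean $u$, and all these laws are supported on one finite set $\mathcal R\subset[0,1]$. Whenever $|f_\theta(x)|\le\eta$,
$$P_{J_\theta(x)}=\Phi(f_\theta(x)/\eta)\,\nu_++\big(1-\Phi(f_\theta(x)/\eta)\big)\,\nu_-.\tag{8}$$

Let $N_0$ bound the learner's number of rollouts. For $\theta\in\mathcal G$, action $x$ leads to a terminal state $(r,j)$ with return $r$. Here $r\sim P_{J_\theta(x)}$, and $j$ is independently uniform on $\{1,\dots,100N_0^2\}$. The terminal states are renamed by a uniformly random permutation that the learner does not know. Every such problem satisfies Assumptions 1 and 2.

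Except with probability $1/100$, the sampled indices $j$ are distinct. The observed names are then a uniform sample without replacement, independent of the returns. At this cost in probability, we may let the learner generate the names itself, and draw each return when its trajectory is first compared. At most $2n$ trajectories are ever compared.

**Two simulations.** When a trajectory with parameter $x$ is first compared, attach to it
$$O=f_\theta(x)+\eta\xi,$$
with a fresh $\xi\sim N(0,1)$. Independently, attach two infinite bit sequences $C^+$ and $C^-$. Marginally, $C^\pm$ consists of tosses of a coin with bias drawn from $\mu_\pm$. By (ii), we can couple them so that their first $M$ bits agree except with probability $1/(20n)$. A comparison reads the next bits $b,b'$ of its two trajectories, and returns one with probability $1/2+(b-b')/3$.

In simulation I, a trajectory always reads from $C^{\operatorname{sign}O}$. Given the two coin biases, a label then has mean $1/2+(y-y')/3$. By (i) and (8), for $\theta\in\mathcal G$ this simulation can be coupled exactly with the environment until a compared trajectory has $|f_\theta(x)|>\eta$.

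In simulation II, a trajectory reads its first $M$ bits from $C^-$ and its later bits from $C^{\operatorname{sign}O}$. The two simulations agree except with probability $2n/(20n)=1/10$. Both are defined for every $\theta$.

**Information.** Simulation II inspects $O$ only when a trajectory receives its $(M+1)$st label. Its transcript $\mathcal T$, including the output, thus depends on $\theta$ only through at most $Q$ adaptive linear measurements with Gaussian noise.

Before each measurement, the posterior of $\theta$ is Gaussian with covariance at most $I_{2d}$. The signal therefore has conditional variance at most $\eta^2/k$, while the noise has variance $\eta^2$. The chain rule gives
$$I(\theta;\mathcal T)\le\frac Q2\log\Big(1+\frac1k\Big)\le\frac\ell{200}.$$

Let $\mathcal B$ be the event that $\mathcal G$ holds and that either $S_\theta(\hat x)<1/2$ or some compared trajectory has $|f_\theta(x)|>\eta$. Let $p_0$ be its probability when $\theta$ and $\mathcal T$ are drawn independently from their marginals.

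Gaussian concentration bounds the first alternative by $\exp(-d(\sqrt{2/\pi}-1/2)^2/2)\le e^{-d/24}$. If $k\ge4d$, then $\eta\ge320/\kappa$, and the second alternative is impossible on $\mathcal G$. Otherwise $k\ge4\log(4n)$, and it has probability at most $4ne^{-k/2}\le e^{-k/4}$. In both cases, $p_0\le2e^{-\ell/24}$.

Data processing for relative entropy now gives, in simulation II,
$$\mathbb P(\mathcal B)\le\frac{I(\theta;\mathcal T)+\log2}{\log(1/p_0)}\le\frac{\ell/200+\log2}{\ell/24-\log2}\le\frac14.$$

**Conclusion.** With probability at least $1-\frac1{200}-\frac1{100}-\frac1{10}-\frac14>\frac12$, the event $\mathcal G$ holds, $\mathcal B$ fails, and the real run agrees with simulation II. By (7), $\mathbb E[D(\hat x)\mathbf 1_{\mathcal G}]>1.2\epsilon$. Hence the learner fails for some $\theta\in\mathcal G$ and some permutation. □

## E PROOFS OF THE COMPLEXITY RESULTS

### E.1 Proof of Theorem 7

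*Proof.* **Part (a).** Let $\ell=\min\{d,\log n\}$ and $m=\lceil256L\kappa\sqrt{d/\ell}\rceil$. For small enough $c$,
$$m^2\le(512L)^2M_nK/\ell\le M_n/8.$$
Thus $m\le M$ and $m^2/M\le\frac18\log n$. Lemma 1 gives
$$\eta\le\delta\epsilon/256,\qquad W^2\le Cm^4n^{1/4},\qquad2^{14}d\kappa^2\eta^2\le\tfrac14\log n.$$
Since $m\le C\kappa\sqrt d$, Proposition 4 gives a learner with no audits and at most $(d\kappa)^{O(1)}\sqrt n\le n$ labels.

**Part (b).** Apply Lemma 5 with $w=1/8$. The hidden gap is $1/(128m)$, and the parameter in Proposition 6 is
$$k=d\kappa_0^2/m^2,\qquad\kappa_0=\kappa/20480>4.8.$$

First, any learner with $n$ labels is an $(n,1,2n)$-learner. With cap $1$ and $m=2$, the error is zero and $k\ge4d$. Proposition 6 shows that success requires
$$n>d^2\kappa_0^2/800\ge d\kappa_0>900.\tag{9}$$
We may assume (9), since otherwise $Q^*=\infty$.

Now take $m=\min\{M+1,\lceil\sqrt{6M\log n}\rceil\}$. Then $m\ge2$ and $M_n\le m^2\le9M_n$, so $k=\Theta(K)$. For large enough $C$, the hypothesis gives $k\ge\min\{4d,30\log n\}$. This implies both conditions on $k$ in Proposition 6. It also gives $m\le\kappa_0\sqrt d\le n$.

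If $m>M$, the error is zero. Otherwise $m^2\ge6M\log n$, and Lemma 5 with $a=m/M$ bounds the error by
$$\frac{8M}m\exp\Big(-\frac{15m^2}{16M}\Big)\le8mn^{-5}\le\frac1{20n}.$$
Proposition 6 gives the claim.

**Part (c).** By (a), we may assume $K\ge c$, so that $M_n\le Cd\kappa^2$. Let
$$m=\lceil\sqrt{M_n}/8\rceil\le M,\qquad m_0=\lceil L/(\beta^2\delta)\rceil\le C\kappa^2.$$

Suppose $m\ge m_0$. Then Lemma 1 and Proposition 3 apply, with $d\kappa^2\eta^2\le64L^2K$. Only the two trajectories in each audit can exceed the cap, so $Q=O(\kappa\epsilon^{-6}K^2)$. Since $m^2/M\le2+\frac1{32}\log n$, the total label count, including audits, is at most $(d\kappa)^{O(1)}n^{1/16}\le n$.

Suppose $m<m_0$. Then $M_n\le64m_0^2$, so $d\le\kappa^CK$. Run Algorithm 2 using Lemma 1 with degree $m_0$ and cap $m_0^2$, for which $W\le\kappa^C$. Count every trajectory as an exception. There are at most $\kappa^{O(1)}d^2\le\kappa^{O(1)}K^2$ of them, and the label count is $(d\kappa)^{O(1)}$. □

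### E.2 Proofs of Corollaries 8 and 9

*Proof.* For $t>0$, the condition $K\le t\min\{d,\log n\}$ is equivalent to the four inequalities
$$\frac{\kappa^2}{M^2}\le t,\qquad\frac{\kappa^2}M\le t\log n,\qquad\frac{d\kappa^2}M\le t\log^2n,\qquad\frac{d\kappa^2}{M^2}\le t\log n.$$
By Theorem 7(a), these inequalities with $t=c$, together with $n\ge(d\kappa)^C$, suffice for $Q^*=0$. By Theorem 7(b), they are necessary with $t=C$. Equation (9) supplies $\log n\ge c\log(d\kappa)$. This proves Corollary 8.

For $n=d^\gamma$ and $M\ge\log d$, we have $K=\Theta(d/(M\log d))$ and $\min\{d,\log n\}=\Theta(\log d)$. Corollary 9 follows from Theorem 7 and the bound $K\min\{K,d\}\ge K^2/\kappa^2$. □

### E.3 Proof of Theorem 10

*Proof.* Set $h_0=1/2$. For $j\ge1$, let $m_j=(j+1)^2$ and $h_j=h_{j-1}/(4m_j)$. Impose (4) for every pair $(m_j,h_j)$. The positive nodes of level $j$ lie in $[h_j,h_{j-1}/2]$, so different levels share only the node $0$.

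Interpolate $\chi(u)-u$ linearly between consecutive nodes, and keep it constant beyond the outermost ones. Within a level, its slopes have absolute value at most $1/4$. Between levels, they are at most $(h_j+h_{j-1})/(4h_{j-1})<1/3$ in absolute value. The function is continuous at $0$ and bounded by $h_1/8$. Hence this one $\chi$ satisfies Lemma 5 at every level, with $w_j=h_{j-1}/4\le1/8$.

Choose the least $j$ with $h_{j-1}\le M^{-1/2}$. Since $\log(1/h_j)=\Theta(j\log j)$, we have $j=\Theta(\log d/\log\log d)$. Therefore $m_j/\log d\to\infty$ and $m_j=O(\log^2d)$. Lemma 5 with $a=1$ bounds the error by $8e^{1-m_j}$, which is below $1/(20d^\gamma)$ for large $d$.

By minimality of $j$,
$$h_j=\frac{h_{j-2}}{16m_{j-1}m_j}=\Omega\big(M^{-1/2}/\log^4d\big).$$
Thus $k=d(\kappa h_j/2560)^2=\Omega(d/(M\log^8d))$. For large $d$, this exceeds both $200$ and $4\log(4d^\gamma)$, and it is at most $d$. Proposition 6 gives $Q>k^2/100$. □
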